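# A Short Proof of the Integrality Gap Bound for Unsplittable Flow in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friggstad and Gao strengthened the natural LP relaxation for Unsplittable Flow on trees (UFP-TREE) with polynomially many *blocking constraints*. For instances with $n$ tasks and $m$ edges in which every task is feasible on its own, they bounded the integrality gap by $O(\log n\cdot\min\{\log m,\log n\})$. They bounded it by 9 when, in addition, all tasks have unit weight and pass through a common vertex.

We give a short, self-contained proof of both bounds. The original proof constructs a dual solution and checks relaxed complementary slackness. Ours uses no duality: we add up capacity constraints once for each demand threshold and integrate over the threshold. A refinement, given in the appendix, lowers the constant 9 to 6. For the generalization in which tasks are subtrees with at most $k$ leaves, it lowers the corresponding constant from $4k+1$ to $3k$.

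**Keywords and phrases** Unsplittable flow, Integrality gap, Greedy algorithm

## 1 Preliminaries

An instance of UFP-TREE consists of a tree $T=(V,E)$ with $m$ edges and capacities $c_e\ge0$, together with $n$ tasks. Task $i$ has endpoints $s_i,t_i\in V$, a demand $d_i\ge0$ and a weight $w_i\ge0$. It *uses* the edges of the $s_i$–$t_i$ path, and we write $\mathrm{span}(i)$ for this set of edges. A set of tasks is *feasible* if, on every edge $e$, the demands of its members that use $e$ total at most $c_e$. We write $\mathrm{OPT}$ for the largest weight of a feasible set. As in [6], we assume throughout that each task is feasible on its own.

The natural LP relaxation has integrality gap $\Omega(n)$, even on paths [3]. Chekuri, Ene and Korula [4] gave a combinatorial $O(\log^2 n)$-approximation for trees, and introduced blocking constraints to strengthen the LP on paths. Friggstad and Gao [6] extended these constraints to trees and proved that the resulting LP matches the combinatorial guarantee.

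Later, Adamaszek et al. [1] obtained an $O(\log^2 n)$-approximation for submodular objectives through a different, geometric relaxation. Jozefiak, Shepherd and Weninger [7] used the factor 9 from [6] in their study of a hierarchy of relaxations. We know of no proof of the bounds for the blocking LP on trees other than the original one.

### 1.1 Results and Techniques

Let $P(u,v)$ be the set of edges on the path between vertices $u$ and $v$. For a set $A$ of tasks, let $\mathrm{rank}(A)$ be the largest size of a feasible subset of $A$, and write $x(A)=\sum_{i\in A}x_i$. The set $A$ is *intersecting* if some vertex lies on the paths of all its members.

▶ **Definition 1** ([6]). Let $i$ be a task, $v$ a vertex on its path, and $a\in\{s_i,t_i\}$. The *blocking set* $C(i,v,a)$ consists of $i$ and all other tasks $j$ such that

1. the path of $j$ contains $v$,
2. $d_j\ge d_i$, and
3. $d_i+d_j>c_e$ for some $e\in P(a,v)\cap\mathrm{span}(j)$.

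The relaxation we study is the following.

$$
\begin{aligned}
\text{maximize}\quad &\sum_i w_ix_i &&&&\textbf{(Compact-LP)}\\
\text{s.t.}\quad &\sum_{i:\,e\in\mathrm{span}(i)}d_ix_i\le c_e &&\forall\, e\in E &&(1)\\
&x(C)\le1 &&\forall\text{ blocking sets }C &&(2)\\
&0\le x_i\le1 &&\forall\text{ tasks }i
\end{aligned}
$$

Our goal is the main theorem of Friggstad and Gao, which we state with explicit constants. Logarithms inside $O(\cdot)$ are read as being at least 1.

▶ **Theorem 2** ([6, Theorem 4]). *On UFP-TREE instances in which each task is feasible on its own, the integrality gap of **Compact-LP** is at most*

$$1+9\ln n\cdot\big(1+\log_2\min\{n,m+1\}\big)=O(\log n\cdot\min\{\log m,\log n\}).$$

*If moreover all weights are 1 and the set of all tasks is intersecting, the gap is at most 9.*

The heart of the matter is the next lemma. It also contains Theorem 5 of [6], which says that $x/9$ satisfies the rank constraints of all intersecting sets.

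▶ **Lemma 3.** *If $x$ is feasible for **Compact-LP** and $A$ is intersecting, then $x(A)\le9\,\mathrm{rank}(A)$.*

Like Friggstad and Gao, we run the greedy algorithm of [4] and divide the rejected tasks into two classes. Our division is a variant of theirs. One class is covered by a few blocking sets; this idea is from [6, Section 2.4], and we only shorten its execution.

The main change concerns the other class. To handle it, [6] selects a minimal family of saturated edges, associates with each a least-demand task for which it is "critical", and defines dual values by induction down the tree. It then verifies their nonnegativity, dual feasibility and relaxed complementary slackness. We replace all of this by Lemma 6, whose proof is one chain of inequalities and one integral. The differences of reciprocal demands that serve as dual values in [6] are integrals of our kernel $1/t^2$, but we never have to assign them to edges. Comparing loads on half-full edges after each prefix of a greedy order, and then summing by parts, is a known device in unsplittable flow; see Azar and Regev [2].

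The passage to general instances follows the centre decomposition and the grouping by weight used in [4, 6]. We choose the centre with respect to the tasks' start vertices, which makes the edge-contraction step of [6] unnecessary, and we group weights by a second integral.

Friggstad and Gao also consider $k$-TREEPACKING, where each task is a subtree with at most $k$ leaves. They bound the gap by $4k+1$ on unit-weight, intersecting instances. Our argument can be refined to do better.

▶ **Theorem 4.** *Let $k\ge2$. On $k$-TREEPACKING instances in which each task is feasible on its own, the integrality gap of **Compact-LP** is at most $1+3k\ln n\cdot(1+\log_2\min\{n,m+1\})$. It is at most $3k$ if the instance is also unit-weight and intersecting. In particular, 9 may be replaced by 6 in Theorem 2.*

Section 2 proves Lemma 3 and Section 3 deduces Theorem 2. Concluding remarks are in Section 4. Theorem 4 is proved in Appendix A and is not needed for Theorem 2.

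## 2 Intersecting Sets of Tasks

We first recall from [6] why the constraints (2) are valid. Each $j\in C(i,v,a)\setminus\{i\}$ conflicts with $i$ by definition. Let $j,j'$ be two such tasks, with edges $e,e'$ as in condition 3, and say $e'$ is at least as close to $v$ as $e$ is. Then $j$ also uses $e'$, and $d_j+d_{j'}\ge d_i+d_{j'}>c_{e'}$. So a feasible set contains at most one member of any blocking set.

For the rest of this section, fix a feasible solution $x$ and a nonempty intersecting set $A$. Root $T$ at a vertex $r$ common to all tasks of $A$. An edge is *above* another if it lies on the path from that other edge to $r$. The span of $i\in A$ is the union of its two *legs* $P(s_i,r)$ and $P(t_i,r)$, which may be empty. Hence a task of $A$ that uses an edge also uses every edge above it.

### 2.1 The Greedy Solution

Scan $A$ in nondecreasing order of demand, and accept a task whenever it fits together with those accepted earlier. Let $S$ be the final set of accepted tasks, and let $\ell(e)$ be the total demand of the tasks in $S$ that use $e$.

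▶ **Lemma 5.** *Every rejected task $j$ has an edge $e_j\in\mathrm{span}(j)$ such that*

- *(a) $\ell(e_j)+d_j>c_{e_j}$, and*
- *(b) some task of $S$ uses $e_j$, and every such task has demand at most $d_j$.*

**Proof.** Let $e_j$ be an edge on which $j$ did not fit. Loads only grow, so (a) holds. Later tasks have demand at least $d_j$ and do not fit on $e_j$ either. Thus every task of $S$ that uses $e_j$ was scanned before $j$. There is at least one, since $d_j\le c_{e_j}$. ◀

Fix such an edge for each rejected task $j$. Since $S$ is feasible, (a) implies $d_j>0$. Call $j$ *light* if $d_j\le\ell(e_j)$ and *heavy* otherwise. Let $L$ and $H$ be the sets of light and heavy tasks.

### 2.2 Bounding the Light Tasks

▶ **Lemma 6.** $x(L)\le4|S|$.

**Proof.** Fix $t>0$. Among the edges $e_j$ with $j\in L$ and $d_j\le t$, let $F$ consist of those with no other such edge above them. Every light task of demand at most $t$ uses an edge of $F$. A leg contains at most one edge of $F$, so a task of $S$ uses at most two.

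By Lemma 5, each $f\in F$ has $c_f<2\ell(f)$, and every task of $S$ that uses $f$ has demand at most $t$. Adding the constraints (1) over $F$ therefore gives

$$
\sum_{j\in L:\ d_j\le t}d_jx_j\ \le\ \sum_{f\in F}c_f\ \le\ 2\sum_{f\in F}\ell(f)\ \le\ 4\sum_{i\in S:\ d_i\le t}d_i .
$$

Divide by $t^2$ and integrate over $t>0$. Since $\int_d^\infty (d/t^2)\,dt=1$ for every $d>0$, the left side becomes $x(L)$ and the right side becomes at most $4|S|$. ◀

### 2.3 Bounding the Heavy Tasks

Regard the legs of the tasks in $S$ as $2|S|$ distinct objects, and let $X(e)$ be the set of those that contain $e$. If $e$ is above $f$ then $X(e)\supseteq X(f)$. If neither edge is above the other, the two sets are disjoint. So the sets $X(e)$ form a laminar family.

A laminar family on $N\ge1$ elements has at most $N$ singletons and at most $N-1$ larger members. Indeed, once all singletons are added, its containment forest has $N$ leaves and every other node has at least two children.

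▶ **Lemma 7.** $x(H)\le4|S|$.

**Proof.** Group the heavy tasks $j$ according to the set $X(e_j)$, which is nonempty by Lemma 5(b). There are at most $4|S|$ groups. By (2), it suffices to show that each group lies in a blocking set.

Within one group, the edges $e_j$ lie on a common leg and carry the same load $\Delta=\ell(e_j)$. Let $i$ be a member of least demand, and let $a$ be an endpoint of $i$ with $e_i\in P(a,r)$. For any other member $j$, let $e$ be the higher of $e_i$ and $e_j$. Then $e\in P(a,r)\cap\mathrm{span}(j)$.

One of $d_i,d_j$ exceeds $c_e-\Delta$ by Lemma 5(a), and the other exceeds $\Delta$ because both tasks are heavy. Hence $d_i+d_j>c_e$, and $j\in C(i,r,a)$. ◀

### 2.4 Adding the Bounds

**Proof of Lemma 3.** The set $S$ is feasible, so Lemmas 6 and 7 give

$$x(A)=x(S)+x(L)+x(H)\le|S|+4|S|+4|S|\le9\,\mathrm{rank}(A).\qquad◀$$

## 3 General Instances

Again fix a feasible solution $x$. We first drop the assumption of a common vertex, and then introduce the weights.

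▶ **Lemma 8.** *If the tasks in a set $A$ have $h\ge1$ distinct start vertices $s_i$, then $x(A)\le9(1+\log_2h)\,\mathrm{rank}(A)$.*

**Proof.** We use induction on $h$. Choose a vertex $v$ such that each component of $T-v$ contains at most $h/2$ of the start vertices. To find one, keep stepping into a component that contains more than $h/2$; this walk never turns back, so it stops.

Let $A_0$ be the tasks of $A$ that pass through $v$. Partition the others into nonempty sets $A_1,\dots,A_b$ according to the component that contains them. If $h=1$, then $b=0$. Tasks in different components share no edge, so $\sum_{p\ge1}\mathrm{rank}(A_p)\le\mathrm{rank}(A)$. Applying Lemma 3 to $A_0$ and the induction hypothesis to the other sets yields

$$
x(A)\le9\,\mathrm{rank}(A_0)+9\log_2h\sum_{p\ge1}\mathrm{rank}(A_p)\le9(1+\log_2h)\,\mathrm{rank}(A).\qquad◀
$$

**Proof of Theorem 2.** The bound of 9 is Lemma 3 applied to the set of all tasks.

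For the general bound, put $\beta=9(1+\log_2\min\{n,m+1\})$. By Lemma 8, $x(A)\le\beta\,\mathrm{rank}(A)$ for every set $A$ of tasks. Each task is feasible on its own, so all weights are at most $\mathrm{OPT}$, and we may assume $\mathrm{OPT}>0$.

For $t>0$ let $W_t=\{i:w_i\ge t\}$. Then $t\cdot\mathrm{rank}(W_t)\le\mathrm{OPT}$, and so $x(W_t)\le\min\{n,\ \beta\,\mathrm{OPT}/t\}$. Therefore

$$
\sum_iw_ix_i=\int_0^{\mathrm{OPT}}x(W_t)\,dt\le\int_0^{\mathrm{OPT}/n}n\,dt+\int_{\mathrm{OPT}/n}^{\mathrm{OPT}}\frac{\beta\,\mathrm{OPT}}{t}\,dt=(1+\beta\ln n)\,\mathrm{OPT}.\qquad◀
$$

## 4 Conclusion

In the proof above, each family of constraints is used once. The capacity constraints bound the light tasks, and the blocking constraints bound the heavy ones.

The asymptotic bound for UFP-TREE is unchanged. In particular, our argument does not narrow the distance to the $\Omega(\sqrt{\log n})$ lower bound of [6], or to the constant gap known when no demand exceeds any capacity [5]. We also do not know the best constant for unit-weight, intersecting instances.

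## A A Better Constant for k-TreePacking

Here task $i$ is a subtree $T_i$ with at most $k$ leaves, and $\mathrm{span}(i)$ is its edge set. A one-vertex subtree counts as having one leaf. Blocking sets and intersecting sets are defined as before, with subtrees in place of paths and with $a$ ranging over the leaves of $T_i$. UFP-TREE is the case $k=2$.

**Proof of Theorem 4.** It suffices to prove Lemma 3 with $3k$ in place of 9. Section 3 then applies with this constant, taking $s_i$ to be any vertex of $T_i$.

Use the notation of Section 2, where the legs of task $i$ are now the paths $P(a,r)$ for the leaves $a$ of $T_i$. Legs of one task may overlap. Lemma 5 still holds, the sets $X(e)$ are still laminar, and $X(e)$ still determines $\ell(e)$. So each group in the proof of Lemma 7 still lies in a blocking set. Let $N\le k|S|$ be the number of legs of tasks in $S$, and let $d(\lambda)$ be the demand of the task that owns leg $\lambda$.

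For each of these legs $\lambda$, let $G_\lambda$ consist of the rejected tasks $j$ with $X(e_j)=\{\lambda\}$. Also put each $i\in S$ into $G_\lambda$ for exactly one of its own legs $\lambda$. The sets $G_\lambda$ are disjoint and have two properties.

- **(i)** *$x(G_\lambda)\le1$, and every member of $G_\lambda$ has demand at least $d(\lambda)$.* If $\lambda=P(a,r)$ belongs to $i$, then each rejected $j\in G_\lambda$ has $\ell(e_j)=d_i$. Lemma 5 then gives $G_\lambda\subseteq C(i,r,a)$.
- **(ii)** *If $\lambda\in X(f)$ and $|X(f)|\ge2$, then every member of $G_\lambda$ uses $f$.* This is clear for the owner of $\lambda$. For a rejected member $j$, both $e_j$ and $f$ lie on $\lambda$, and $X(e_j)\subsetneq X(f)$. So $f$ is above $e_j$.

Let $G=\bigcup_\lambda G_\lambda$, $L'=L\setminus G$ and $H'=H\setminus G$. These three sets partition $A$, and $|X(e_j)|\ge2$ for all $j\in L'\cup H'$. Thus $H'$ consists of at most $N-1$ groups, and $x(H')\le N-1$.

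Fix $t>0$ and define $F$ as in Lemma 6, with $L'$ in place of $L$. For $f\in F$, constraint (1) together with (i) and (ii) gives

$$
\sum_{\substack{j\in L':\ d_j\le t\\ f\in\mathrm{span}(j)}}d_jx_j+\sum_{\lambda\in X(f)}d(\lambda)\,x(G_\lambda)\ \le\ c_f\ \le\ 2\ell(f)\ \le\ 2\sum_{\lambda\in X(f)}d(\lambda).
$$

The sets $X(f)$ for $f\in F$ are disjoint, and by Lemma 5(b) they contain only legs with $d(\lambda)\le t$. Sum the displayed inequality over $F$. For every remaining leg with $d(\lambda)\le t$, add the inequality $d(\lambda)x(G_\lambda)\le2d(\lambda)$, which holds by (i). The result is

$$
\sum_{j\in L':\ d_j\le t}d_jx_j+\sum_{\lambda:\ d(\lambda)\le t}d(\lambda)\,x(G_\lambda)\ \le\ 2\sum_{\lambda:\ d(\lambda)\le t}d(\lambda).
$$

Divide by $t^2$, integrate over $t>0$, and add $x(G_\lambda)\le2$ for each leg of demand zero. This gives $x(L')+x(G)\le2N$. Hence $x(A)\le3N-1\le3k\,\mathrm{rank}(A)$. ◀
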